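# The Price of Unknown Parameters: Sharp Deadlines for Finite Excitation of Linearly Parameterized Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning needs data with finite excitation (FE). Reference replay supplies such data for fully actuated plants. In a general plant, however, the way to the informative states depends on the parameters that are to be learned. We determine the cost of this circularity for linearly parameterized, locally Lipschitz plants with measured state. Input constraints are allowed, and no matching condition, Lyapunov function or reset is used. Suppose that FE can be enforced from every state in time $T_\mathrm p$ when the $p$ parameters are known. With exact data, a controller that knows nothing about them enforces FE in time $pT_\mathrm p+\epsilon$, and the factor $p$ is optimal. With bounded noise, a bounded regressor, a compact convex parameter set, and known-parameter controllers that tolerate more than the actual noise, we determine the worst-case factor up to an absolute constant. For globally Lipschitz plants, the extra tolerance can be dropped at a small loss of excitation level. For nonconvex parameter sets there is a threshold. The factor is polynomial in $p$ if the tolerated noise is at least of order $\sqrt p$ times the actual noise, and it can be superpolynomial if this ratio is $o(\sqrt p)$.

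## I. Introduction

Lyapunov-based adaptive control achieves tracking, but it identifies the unknown parameters only under an excitation condition. Concurrent learning (CL) [2], [3] weakens that condition by storing data. Once the stored regressors have full rank, which is called finite excitation (FE), the estimate converges exponentially. Whether the closed loop ever produces such data is usually left as a hypothesis.

Gallegos and Aguila-Camacho [4] removed this hypothesis by modifying the reference temporarily. For the plant $\dot x=Y(x)\theta+u$, Kaufmann and Reger [1] replay a training segment that has passed an offline test, and they bound the number of replay cycles before FE. Their argument rests on the fact that this plant can follow the segment whatever $\theta$ is.

That fact fails under underactuation, unmatched uncertainty or input saturation. Reaching the states at which one parameter is visible may then require knowledge of the others. We therefore ask: *if FE can be enforced in time $T_\mathrm p$ from every state when $\theta\in\mathbb R^p$ is known, how long does it take when $\theta$ is unknown?*

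We answer this question for $\dot x=f(x,u)+Y(x,u)\theta$, with $f,Y$ locally Lipschitz and $x$ measured.

1. *Exact data.* Time $pT_\mathrm p+\epsilon$ suffices, without any prior information on $\theta$ or $T_\mathrm p$ (Theorem 1). The factor $p$ is optimal (Theorem 4).

2. *Noise and a convex parameter set.* Let the noise have size $\bar w$, and let the known-parameter controllers tolerate size $\delta>\bar w$. Let $\theta$ lie in a compact convex set whose effect on the data is bounded by $R$. For $p\ge2$ and $R\ge48(\delta-\bar w)$, the worst-case factor is, up to absolute constants,
$$p\Big(1+\frac{\log(R/(\delta-\bar w))}{\log(2\delta/\bar w)}\Big)$$
(Theorems 2 and 4). If the plant is globally Lipschitz, a factor linear in $p$ suffices even for $\delta=\bar w$, at a small loss of excitation level (Corollary 1).

3. *Noise and an arbitrary compact parameter set.* For fixed $R/\delta$, the factor is polynomial in $p$ if $\delta/\bar w\ge c\sqrt p$ (Theorem 3). It can be superpolynomial if $\delta/\bar w=o(\sqrt p)$, already for a first-order plant (Theorem 5).

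Theorem 2 also gives an offline test that is necessary and sufficient for an FE deadline, for every compact parameter set with $R<\infty$. All these results reduce the problem to control problems for known models. We do not address the computational cost of solving those. Earlier work and the sources of our techniques are discussed in Subsection III-D.

*Notation.* The norm $\|\cdot\|$ is Euclidean or spectral, $e_j$ is the $j$th unit vector, $a_+=\max\{a,0\}$, and $\log_+a=(\log a)_+$. Logarithms are natural.

## II. Preliminaries

### A. Plant, data and controllers

The *$\theta$-plant* is
$$x(t)=x(0)+\int_0^t\big(f(x,u)+Y(x,u)\theta\big)\,\mathrm ds+W(t),\qquad u(t)\in U. \tag{1}$$
The maps $f$ and $Y$, with values in $\mathbb R^n$ and $\mathbb R^{n\times p}$, are known and locally Lipschitz. The input set $U$ is arbitrary. The perturbation $W$ is continuous, with $W(0)=0$.

Fix $\Delta t>0$. A *window* is an interval $I=[t_1,t_2]$ of length at most $\Delta t$. The *size* $|W|$ is the supremum of $\|W(t_2)-W(t_1)\|$ over all windows.

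This model covers both a process disturbance $d$ and continuous measurement noise $\nu$. If $x$ denotes the measured state and $f+Y\theta$ is $L$-Lipschitz in $x$, then (1) holds with $|W|\le\Delta t(\|d\|_\infty+L\|\nu\|_\infty)+2\|\nu\|_\infty$.

The past of $(x,u)$ is called the *record*. As in integral CL [3], it provides the derivative-free data
$$\mathcal X(I)=x(t_2)-x(t_1)-\int_If(x,u)\,\mathrm ds,\qquad \mathcal Y(I)=\int_IY(x,u)\,\mathrm ds .$$
For each $\vartheta\in\mathbb R^p$, it also determines the residual
$$W_\vartheta(t)=x(t)-x(0)-\int_0^t(f+Y\vartheta)\,\mathrm ds=W(t)+\int_0^tY(x,u)(\theta-\vartheta)\,\mathrm ds. \tag{2}$$
The increment of $W_\vartheta$ over $I$ is $\mathcal X(I)-\mathcal Y(I)\vartheta$.

A *controller* works in steps. At the start of a step it uses the record to select a feedback
$$\dot\zeta=h(t,\zeta,x),\qquad u=\kappa(t,\zeta,x)\in U,$$
an initial value of $\zeta$, and a causal rule for ending the step. The maps $h,\kappa$ are piecewise continuous in $t$ and locally Lipschitz in $(\zeta,x)$, locally uniformly in $t$. This includes open-loop inputs, sampled and event-triggered feedback, and CL laws.

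The controller, the parameter, $x(0)$ and $W$ determine a unique *run*. A run may break off through finite escape or an accumulation of steps. A goal is *reached by time $T$* if it holds at some time $t\le T$ at which the run exists.

### B. Excitation level and subsequent exponential convergence

The *level* of a record is
$$\min_{\|v\|=1}\ \max_I\ \|\mathcal Y(I)v\|,$$
where $I$ ranges over its windows. The level is positive exactly when $\int Y^\top Y\,\mathrm ds\succ0$. In that case the record is FE.

**Lemma 1.** *A record of level at least $\sigma>0$ contains windows $I_1,\dots,I_p$, not necessarily distinct, with $\sum_i\mathcal Y(I_i)^\top\mathcal Y(I_i)\succeq(\sigma^2/p)\,\mathrm I_p$.*

*Proof.* The vectors $\mathcal Y(I)^\top e$ with $\|e\|=1$ form a compact set that spans $\mathbb R^p$. Choose $\phi_1,\dots,\phi_p$ from this set with maximal $|\det|$, and let $I_i$ be their windows. By Cramer's rule, every vector of the set is a combination of the $\phi_i$ with coefficients in $[-1,1]$. Hence, for $\|v\|=1$,
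$$\sigma\le\sum_i|\phi_i^\top v|\le\Big(p\sum_i\|\mathcal Y(I_i)v\|^2\Big)^{1/2}.\qquad\blacksquare$$

With these windows and a gain $\gamma>0$, consider the CL law
$$\dot{\hat\theta}=\gamma\sum_i\mathcal Y(I_i)^\top\big(\mathcal X(I_i)-\mathcal Y(I_i)\hat\theta\big).$$
It converges at the exponential rate $\gamma\sigma^2/p$ to the least-squares estimate, which lies within $p|W|/\sigma$ of $\theta$. A deadline for a level therefore gives a-priori bounds on both the speed and the accuracy of learning.

### C. The offline test

Most of our results with noise use the following prior information.

**Assumption 1.** *The parameter $\theta$ lies in a known compact set $\Theta$, and $|W|\le\bar w$ for a known $\bar w\ge0$. There is a finite $R$ with*
$$\Delta t\,\|Y(x,u)(\vartheta-\vartheta')\|\le R\qquad\text{for all }x\in\mathbb R^n,\ u\in U,\ \vartheta,\vartheta'\in\Theta. \tag{3}$$

The bound (3) extends to the convex hull $\operatorname{conv}\Theta$. A record is *impossible* if $|W_{\theta'}|>\bar w$ for every $\theta'\in\Theta$. The true plant never produces an impossible record.

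**Definition 1.** Let $\sigma>0$. A parameter $\vartheta$ *passes the test* $(\delta,\sigma,T_\mathrm p)$ if for every $\xi\in\mathbb R^n$ there is a controller $\pi_{\vartheta,\xi}$ with the following property. Applied to the $\vartheta$-plant from $x(0)=\xi$, it reaches level $\sigma$ by time $T_\mathrm p$ for every perturbation of size at most $\delta$.

In the *relaxed test*, the goal is a record that has level at least $\sigma$ or is impossible. A set passes a test if all its elements do.

The *training policy* $\pi_{\vartheta,\xi}$ takes the place of the training segment in [1]. Since it is designed for the single known model $\vartheta$, the test requires no experiment.

**Lemma 2.** *Let (3) hold and let $\vartheta,\vartheta'\in\operatorname{conv}\Theta$. Consider a run of the $\vartheta'$-plant, and let $J$ be its interval of existence within $[0,T]$. Suppose that $|W_\vartheta|\le\delta$ on $J$. Then the same controller has a run on the $\vartheta$-plant, with a perturbation of size at most $\delta$, that has the same record and the same interval of existence within $[0,T]$.*

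*Proof.* By (2) and (3), $W_\vartheta$ is uniformly continuous on $J$. Extend it continuously to the closure of $J$, and as a constant afterwards. Its size stays at most $\delta$. The record solves (1) with parameter $\vartheta$ and this perturbation, so the two runs agree on $J$ by causality and uniqueness. If the first run breaks off at the end of $J$, the same escape or accumulation of steps ends the second. ∎

## III. Results

### A. Exact data: $p$ cycles suffice

Let $W=0$. For a state $\xi$ and a direction $v\ne0$, consider the piecewise continuous inputs that drive the $\theta$-plant from $\xi$ in such a way that $\int\|Yv\|^2\mathrm ds>0$. Let $\tau(\theta,\xi,v)$ be the infimum of their durations, and put
$$\tau^\circ(\theta)=\sup_{\xi,\ v\neq0}\tau(\theta,\xi,v).$$
Even with $\theta$ known, FE cannot be guaranteed from every state in less time than $\tau^\circ(\theta)$.

**Theorem 1.** *Let $W=0$ and $\epsilon>0$. There is a controller, depending only on $f,Y,U,\epsilon$, that reaches FE by time $p\,\tau^\circ(\theta)+\epsilon$ for every $x(0)$ and every $\theta\in\mathbb R^p$ with $\tau^\circ(\theta)<\infty$.*

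*Proof.* The proof has three stages.

1a) *Controller.* Cycle $l=0,1,\dots$ starts at time $t_l$, with $t_0=0$. Let
$$\mathcal N_l=\ker\int_0^{t_l}Y^\top Y\,\mathrm ds .$$
If $\mathcal N_l=\{0\}$, the record is FE. Otherwise choose any $\vartheta_l$ whose residual vanishes on $[0,t_l]$. Such a vector exists, since $\theta$ is one. By (2), $\theta-\vartheta_l\in\mathcal N_l$.

Call a solution from $x(t_l)$ *novel* if $\int\|Yv\|^2\mathrm ds>0$ along it for some $v\in\mathcal N_l$. Choose a novel solution of the $\vartheta_l$-plant whose duration is within $\epsilon/p$ of the infimum, and apply its input. End the cycle when this input ends, or earlier if the state reaches distance $1$ from the planned state.

1b) *Novelty transfers between models.* Let $\vartheta-\vartheta'\in\mathcal N_l$, and let $x$ be a novel solution of the $\vartheta$-plant. Apply the same input to the $\vartheta'$-plant, with the stopping rule of 1a). The resulting solution $x'$ cannot escape before it is stopped.

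We claim that $x'$ is novel. Otherwise $Y(x',u)(\vartheta-\vartheta')=0$ almost everywhere, so $x'$ also solves the $\vartheta$-plant. Uniqueness gives $x'=x$. Then there is no early stop, and $x'$ is novel because $x$ is. This contradiction proves the claim.

1c) *Count.* For every $T>\tau^\circ(\theta)$, the true plant has a novel solution of duration at most $T$. By 1b), so has the $\vartheta_l$-plant. The plan therefore exists and lasts at most $\tau^\circ(\theta)+\epsilon/p$.

Applying 1b) in the other direction shows that the executed cycle is novel. Hence $\dim\mathcal N_{l+1}<\dim\mathcal N_l$, and there are at most $p$ cycles. ∎

Suppose, for example, that the true plant can be steered between any two states in time at most $D$. Suppose also that the columns of $Y$ are linearly independent as functions on $\mathbb R^n\times U$, a condition that does not involve $\theta$. Steering to a point where $Yv\ne0$ shows that $\tau^\circ(\theta)\le D$. Thus FE occurs by time $pD+\epsilon$, even if the intermediate estimates describe uncontrollable models. If $D$ can be taken arbitrarily small, as for the plant of [1], every positive deadline can be met for all $\theta$.

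### B. Bounded noise: a necessary and sufficient test

Fix $\delta>\bar w$. *Replay with replanning* works as follows.

At the start $t_l$ of cycle $l$, select an estimate $\vartheta_l\in\operatorname{conv}\Theta$ that passes the relaxed test $(\delta,\sigma,T_\mathrm p)$, and run $\pi_{\vartheta_l,x(t_l)}$. The cycle *succeeds* when its record reaches level $\sigma$. It is *aborted* if, before that, one of its windows $I_l$ satisfies $\|\mathcal X(I_l)-\mathcal Y(I_l)\vartheta_l\|=\delta$. The next cycle then starts from the current state.

After an abort, let $e$ be the unit vector in the direction of this residual, and store the affine function
$$r_l(\vartheta)=e^\top\big(\mathcal X(I_l)-\mathcal Y(I_l)\vartheta\big).$$
Under Assumption 1,
$$r_l(\vartheta_l)=\delta,\qquad|r_l(\theta)|\le\bar w,\qquad|r_l(\vartheta)-r_l(\theta)|\le R\quad\text{for }\vartheta\in\operatorname{conv}\Theta. \tag{4}$$

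**Lemma 3.** *Under Assumption 1, every cycle succeeds or is aborted within time $T_\mathrm p$.*

*Proof.* Suppose that neither happens while the cycle exists within this time. Its residual for $\vartheta_l$ then has size at most $\delta$. By Lemma 2, the cycle is one of the runs covered by the relaxed test. Its record is never impossible, so it reaches level $\sigma$. This is a contradiction. ∎

It remains to select the estimates. Fix $\eta\in(\bar w,\delta]$ and put
$$\Theta_0=\operatorname{conv}\Theta,\qquad\vartheta_l=\text{centroid of }\Theta_l,\qquad\Theta_{l+1}=\{\vartheta\in\Theta_l:|r_l(\vartheta)|\le\eta\}. \tag{5}$$
Centroids and volumes are taken in the affine hull of $\Theta$.

**Theorem 2.** *Let Assumption 1 hold, let $\bar w<\eta\le\delta$, and put*
$$N=\left\lfloor\frac{p\,\log_+\big(R/(\eta-\bar w)\big)}{\log\max\{3/2,\ \delta/(3\eta)\}}\right\rfloor. \tag{6}$$

*(i) If $\operatorname{conv}\Theta$ passes the relaxed test $(\delta,\sigma,T_\mathrm p)$, then replay with (5) aborts at most $N$ cycles. It reaches level $\sigma$ by time $(N+1)T_\mathrm p$ for all $\theta\in\Theta$, all $x(0)$ and all $|W|\le\bar w$.*

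*(ii) Conversely, suppose that some controller reaches level $\sigma$ by time $T$ for all such $\theta$, $x(0)$ and $W$. Then $\operatorname{conv}\Theta$ passes the relaxed test $(\delta,\sigma,T)$ for every $\delta$.*

*Proof.* If $\Theta$ is a single point, no cycle is aborted. In 2a) and 2b), let the affine hull of $\Theta$ have dimension $d$, with $1\le d\le p$.

2a) *A part of $\Theta_0$ is never removed.* Let $c=\min\{1,(\eta-\bar w)/R\}$. By (4), every $r_l$ has modulus at most $\bar w+cR\le\eta$ on $\theta+c(\Theta_0-\theta)$. Therefore
$$\operatorname{vol}\Theta_l\ge c^d\operatorname{vol}\Theta_0\ge c^p\operatorname{vol}\Theta_0\qquad\text{for all }l.$$

2b) *Each abort removes a fixed fraction.* The affine function $\delta-r_l$ vanishes at the centroid of $\Theta_l$ and is positive at $\theta$. The set $\Theta_{l+1}$ consists of the points of $\Theta_l$ at which it lies in $[\delta-\eta,\delta+\eta]$. Lemma 4 in the Appendix gives
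$$\operatorname{vol}\Theta_{l+1}\le\min\{2/3,\ 3\eta/\delta\}\operatorname{vol}\Theta_l .$$
Comparison with 2a) bounds the number of aborts by $N$. Lemma 3 then gives the deadline in (i).

2c) *Necessity.* Use the given controller as the training policy for every $\vartheta\in\operatorname{conv}\Theta$ and every $\xi$. Consider a run whose record never becomes impossible on its interval of existence $J$ within $[0,T]$.

For $t\in J$, the parameters $\theta'\in\Theta$ with $|W_{\theta'}|\le\bar w$ on $[0,t]$ form a nonempty compact set. These sets are nested, so one $\theta'$ belongs to all of them. By Lemma 2, the run is a run of the $\theta'$-plant with a perturbation of size at most $\bar w$. Hence it reaches level $\sigma$ by time $T$. ∎

Let $T^\star$ be the infimum of the deadlines for level $\sigma$ that can be guaranteed without knowing $\theta$. Let $T_\mathrm{off}$ be the infimum of the $T_\mathrm p$ for which $\operatorname{conv}\Theta$ passes the relaxed test. Theorem 2 states that, for each individual plant,
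$$T_\mathrm{off}\le T^\star\le(N+1)\,T_\mathrm{off}.$$

*Remark 1.* Each cycle is an initial part of a tested run. A state constraint that holds along all chains of at most $N+1$ such parts from $x(0)$ is therefore never violated. The test and the bound (3) are needed only at the states and inputs that these chains visit.

For convex $\Theta$, the ordinary test with $\delta=\bar w$ is necessary for a deadline, and the ordinary test with $\delta>\bar w$ is sufficient. The next result closes this gap. Its training policies need no margin beyond the actual noise and no stated robustness to parameter errors.

**Corollary 1.** *Let Assumption 1 hold with $\Theta$ convex. Let $f+Y\vartheta$ and $Y$ be Lipschitz in $x$ with constants $L$ and $L_Y>0$, uniformly in $u\in U$ and $\vartheta\in\Theta$. Suppose that $\Theta$ passes the test $(\bar w,\sigma,T_\mathrm p)$, with $T_\mathrm p\ge\Delta t$. Then, for each $\epsilon\in(0,1)$, one controller reaches level $(1-\epsilon)\sigma$ by time*
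$$\Big(1+\tfrac52\,p\Big(LT_\mathrm p+\log_+\frac{2L_YT_\mathrm pR}{\epsilon\sigma}\Big)\Big)T_\mathrm p$$
*for all $\theta\in\Theta$, all $x(0)$ and all $|W|\le\bar w$.*

*Proof.* Put
$$g=\frac{\epsilon\sigma e^{-LT_\mathrm p}}{2L_YT_\mathrm p},\qquad\delta=\bar w+g,\qquad c=\bar w/\delta .$$
Fix $\vartheta$ and $\xi$, and write $F=f+Y\vartheta$. Feed $\pi_{\vartheta,\xi}$ with $\hat x=\zeta+cx$ in place of $x$, where
$$\dot\zeta=F(\hat x,u)-cF(x,u),\qquad\zeta(0)=(1-c)\xi .$$

Apply this modified policy to the $\vartheta$-plant with $|W|\le\delta$. Then $(\hat x,u)$ is a run of the original policy with the perturbation $cW$, whose size is at most $\bar w$. It reaches level $\sigma$ by time $T_\mathrm p$.

On $[0,T_\mathrm p]$ we have $\|(1-c)W\|\le g\lceil T_\mathrm p/\Delta t\rceil\le2gT_\mathrm p/\Delta t$. Gronwall's inequality gives
$$\|x-\hat x\|\le2gT_\mathrm pe^{LT_\mathrm p}/\Delta t .$$
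The matrices $\mathcal Y(I)$ of the two records thus differ by at most $2gL_YT_\mathrm pe^{LT_\mathrm p}=\epsilon\sigma$.

Consequently $\Theta$ passes the test $(\delta,(1-\epsilon)\sigma,T_\mathrm p)$. Apply Theorem 2 with $\eta=\delta$, and use $1/\log(3/2)<5/2$. ∎

The margin $g$ may be exponentially small in $LT_\mathrm p$. The deadline remains polynomial because (6) depends on the margin only through its logarithm.

### C. Bounded noise: a test on $\Theta$ alone

The convex hull of $\Theta$ may contain models that cannot be excited. An unknown input direction is a typical case, since the hull then contains a plant on which the input has no effect. We now assume only that the elements of $\Theta$ pass the ordinary test, and we use the rule
$$\text{select any }\vartheta_l\in\Theta\text{ with }|r_j(\vartheta_l)|\le\bar w\text{ for all }j<l. \tag{7}$$
By (4), the true parameter always satisfies these inequalities.

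**Theorem 3.** *Let Assumption 1 hold with $\bar w>0$. Let $\Theta$ pass the test $(\delta,\sigma,T_\mathrm p)$, and let $S=\delta/\bar w\ge7$. Put $k=\lceil41p/S^2\rceil$. Then replay with (7) reaches level $\sigma$ by time $(N'+1)T_\mathrm p$, where*
$$N'=4k\binom{p+k}{k}\log\Big(1+\frac R{\bar w}\Big).$$

*Proof.* Put $D=\binom{p+k}{k}$ and $B=1+R/\bar w$. Suppose that the first $N\ge1$ cycles are aborted. Then $B\ge S$ by (4). Form the $N\times N$ matrix
$$M_{ji}=\big(r_j(\vartheta_i)/\bar w\big)^k .$$
Each row consists of values of a polynomial of degree at most $k$ in $p$ variables. Hence $\operatorname{rank}M\le D$. By (4) and (7),
$$M_{ii}=S^k,\qquad|M_{ji}|\le1\ \text{ for }j<i,\qquad|M_{ji}|\le B^k\ \text{ for all }i,j.$$

Since $S\ge7$, we have $e^3(1+S^2/41)\le S^2$. Together with $D\le(e(1+p/k))^k$ and $p/k\le S^2/41$, this yields $e^2D\le S^{2k}$. Lemma 5 in the Appendix now gives
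$$N\le D\log(DB^{2k})\le4kD\log B .$$
Lemma 3 gives the deadline. ∎

Suppose that $S\ge c\sqrt p\ge7$ for a fixed $c>0$. We may enlarge $\bar w$ until $S=c\sqrt p$. Then $k=\lceil41/c^2\rceil$, and
$$N'\le4k\,(p+1)^k\log\big(1+c\sqrt p\,R/\delta\big). \tag{8}$$
This bound is polynomial in $p$. Theorem 5 shows that $\sqrt p$ is the exact threshold.

The same rule gives a robust counterpart of Theorem 1. It imposes no growth condition, so it applies to unstable plants with polynomial regressors.

**Corollary 2.** *Let $\Theta$ and $X_0\subset\mathbb R^n$ be compact. Suppose that, for every $\vartheta\in\Theta$ and every initial state, some piecewise continuous input of duration at most $T_\mathrm p$ makes the unperturbed $\vartheta$-plant FE. Then there are $\sigma,\bar w>0$ and a controller that reaches level $\sigma$ by time $(p+1)T_\mathrm p$ for all $\theta\in\Theta$, $x(0)\in X_0$ and $|W|\le\bar w$.*

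*Proof.* We construct compact sets $X_1,\dots,X_{p+1}$ recursively. Take the exciting input for a pair $(\vartheta,\xi)\in\Theta\times X_l$. By Gronwall's inequality, it keeps the state bounded and attains a fixed positive level for all nearby pairs and all sufficiently small perturbations. Finitely many such neighborhoods cover $\Theta\times X_l$. Let $X_{l+1}$ be a compact set containing all the corresponding runs.

Let $\delta$ and $\sigma$ be the smallest perturbation bound and the smallest level obtained for $l=0,\dots,p$. Only finitely many bounded inputs occur. Hence (3) holds along all these runs with some finite $R$. The numbers $\delta,\sigma,R$ do not depend on $\bar w$.

Take $\bar w<\delta$, and use these inputs in replay with (7). By induction, cycle $l\le p$ starts in $X_l$. Until it ends, it is an initial part of one of the above runs. It therefore stays in $X_{l+1}$ and ends within time $T_\mathrm p$.

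Suppose that cycles $0,\dots,p$ are all aborted. The $(p+1)\times(p+1)$ matrix with entries $r_j(\vartheta_i)-r_j(\theta)$ has rank at most $p$. Its diagonal entries are at least $\delta-\bar w$. Its entries with $j<i$ have modulus at most $2\bar w$, and all entries have modulus at most $R$. Its determinant is therefore at least
$$(\delta-\bar w)^{p+1}-2\bar w\,(p+1)!\,R^p .$$
This is positive for small $\bar w$, which is a contradiction. ∎

### D. Relation to earlier work

The controller of [1] is much simpler than ours, and its existence result needs only a continuous regressor. It is confined to a fully actuated plant with exact data and unconstrained input. At fixed gains, its bound on the number of cycles grows at least quadratically with the parameter uncertainty.

Theorem 1 combines two known ideas. Raising the rank of the data step by step is the principle of online experiment design for linear systems [5]. Planning a path through the known part of a system to its unknown part goes back to [6]. In addition, Karafyllis, Kontorinaki and Krstic [7] show that their batch least-squares estimate for the noise-free plant (1) changes at most $p$ times. Their goal is regulation, and they guarantee identification only under a further observability assumption.

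The closest work on nonlinear experiment design is that of Mania, Jordan and Recht [8], who alternate planning, tracking and estimation in discrete time. They assume small, independent, zero-mean noise, and they require initial data with a sufficiently large Gramian. FE is thus a hypothesis there. Other excitation results concern linear plants with bounded disturbances [9], analytic regressors with random inputs [10], or episodic problems with resets [11].

Combining a known-parameter controller with a data-consistent estimate is the architecture of Ho, Le, Doyle and Yue [12]. For convex consistent sets, their mistake bound is linear in the ratio of the parameter uncertainty to an assumed robustness margin. The dependence in (6) is logarithmic, and Corollary 1 assumes no margin.

Several of our tools are borrowed:

- Rule (5) is the center-of-gravity method [13], and Theorem 4 uses a resisting adversary as in [14].
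- The relaxed test parallels the extended teaching dimension [15].
- The auxiliary state in Corollary 1 resembles control with a guide [16].
- Theorem 3 combines entrywise powers as in [17] with a determinant argument of the kind used in [18].
- Hiding one of many nearly orthogonal vectors, and the resulting scale $\sqrt p$, are known from misspecified bandits and reinforcement learning [19], [20].

To our knowledge, the FE deadlines above, their converse, and the following lower bounds for smooth plants are new.

## IV. Worst-Case Examples

### A. A planar plant that attains the bounds of Theorems 1 and 2

**Theorem 4.** *Let $p\ge2$, $T_\mathrm p>0$, $\epsilon\in(0,1)$, $0\le\bar w<\delta$ and $R\ge48(\delta-\bar w)$. Put*
$$m=1+\left\lfloor\frac{\log\big(R/(48(\delta-\bar w))\big)}{\log(2\delta/\bar w)}\right\rfloor,$$
*with $m=1$ if $\bar w=0$. There are a window length $\Delta t$ and a smooth control-affine plant with $n=2$, $U=[-1,1]$ and $\Theta=[-1,1]^p$ such that the following hold.*

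*(i) The bound (3) is satisfied, and $\Theta$ passes the test $(\delta,\sigma,T_\mathrm p)$ for some $\sigma>0$.*

*(ii) Every controller has a run with $\theta\in\Theta$ and $|W|\le\bar w$ that is not FE before time $(1-\epsilon)\big(1+(p-1)m\big)T_\mathrm p$.*

*Proof.* The plant is a slalom course. Before each gate, the state drifts sideways by an amount that depends on $\theta$, and the input cannot correct it. Missing a gate costs almost $T_\mathrm p$.

4a) *Drift strengths.* Put $g=\delta-\bar w$ and $\mu=R/12\ge4g$. Starting from $h_0=1$, define
$$\alpha_i=\min\{\mu,\ 2\delta/h_{i-1}\},\qquad h_i=h_{i-1}/2-g/\alpha_i,\qquad i=1,\dots,m .$$
We claim that $\mu h_{i-1}\ge2g$ for $i\le m$. This implies
$$2g\le\alpha_ih_{i-1}\le2\delta,\qquad h_i\ge0. \tag{9}$$

The claim is clear for $i=1$, which settles the case $\bar w=0$. Otherwise let $q=2\delta/\bar w>2$. Depending on which term attains the minimum, either $h_i=h_{i-1}/q$ or $\mu h_i+2g=(\mu h_{i-1}+2g)/2$. In both cases $\mu h_i+2g\ge(\mu h_{i-1}+2g)/q$. By induction, $\mu h_{i-1}+2g\ge\mu q^{1-m}\ge4g$ for $i\le m$, which proves the claim.

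Let $K=1+(p-1)m$ and $a_0=\mu e_p$. Let $a_1,\dots,a_{K-1}$ be the list
$$\alpha_1e_1,\dots,\alpha_me_1,\quad\dots,\quad\alpha_1e_{p-1},\dots,\alpha_me_{p-1}.$$
Extend $(a_k)$ to $k\in\mathbb Z$ with period $K$.

4b) *Plant.* Put
$$\delta_1=\delta+g/2,\qquad\delta_2=\delta+g,\qquad P=4\delta_2,\qquad\Delta t=\frac{3\epsilon T_\mathrm p}{4(K+1)} .$$
Let $\beta:\mathbb R\to[0,2]$ be smooth, with compact support in $(0,1)$ and integral $1$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $P$-periodic. It equals $0$ where $\operatorname{dist}(z,P\mathbb Z)\le\delta_1$, and $1$ where $\operatorname{dist}(z,P\mathbb Z)\ge\delta_2$.

The state is $(s,z)$. Write $s=4k+y$, with *stage* $k\in\mathbb Z$ and $y\in[0,4)$, and set
$$\dot s=\Big(\frac{\Delta t}3+(1-\epsilon)T_\mathrm p\,\beta(y-2)\chi(z)\Big)^{-1},\qquad\dot z=\frac3{\Delta t}\Big(P\beta(y)u+\beta(y-1)\,a_k^\top\theta\Big). \tag{10}$$
The right-hand side is smooth and globally Lipschitz in the state. The bound (3) holds because $3\cdot2\cdot2\mu=R$.

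Without perturbation, a stage acts as follows. For $y\in[0,1]$, a constant input shifts $z$ by $Pu$. For $y\in[1,2]$, the drift shifts $z$ by $a_k^\top\theta$. The gate is $y\in[2,3]$. The stage lasts $4\Delta t/3$ if $\chi(z)=0$ in the gate, and $(1-\epsilon)T_\mathrm p$ longer if $\chi(z)=1$ there.

4c) *The test is passed.* First let the perturbation act on $z$ alone, with size at most $\delta_1$. The training policy waits until $s$ reaches a multiple of $4$. This takes at most $(1-\epsilon)T_\mathrm p+4\Delta t/3$. At the start of each stage $k$, it then chooses a constant $u\in[-1,1]$ with
$$z+Pu+a_k^\top\vartheta\in P\mathbb Z .$$

The gate is reached $2\Delta t/3$ later. During the following $\Delta t/3$, the state $z$ is within $\delta_1$ of $P\mathbb Z$, so the gate is crossed at full speed. Hence $K$ complete stages are finished by time $T_\mathrm p$. The drift interval of stage $k$ is a window with $\|\mathcal Y(I)v\|=|a_k^\top v|$. The level is therefore at least $2\sigma:=\min_k\|a_k\|/\sqrt p$.

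To admit perturbations of both coordinates, take $(\Lambda s,z)$ as the state, with $\Lambda$ large. This changes neither (3) nor stage 4d) below. A perturbation of size $\delta$ now acts on $s$ with size at most $\delta/\Lambda$.

Let the policy use an internal copy $\hat s$ in place of $s$. It is obtained by integrating the first equation of (10) from $s(0)$ with the measured $z$. By Gronwall's inequality, $|s-\hat s|=O(1/\Lambda)$ on $[0,T_\mathrm p]$, uniformly over all runs. On this interval, $(\hat s,z)$ is thus a run with a perturbation of $z$ alone, of size at most $\delta+O(1/\Lambda)$. Its matrices $\mathcal Y(I)$ differ from the true ones by $O(1/\Lambda)$. For large $\Lambda$, the test $(\delta,\sigma,T_\mathrm p)$ is passed.

4d) *Every controller misses $K$ gates.* Start at $s=2$, $z=2\delta_2$, so that the gate of stage $0$ is missed. We construct the record stage by stage and choose $\theta$ afterwards. For each $j<p$ we maintain an interval of values for $\theta_j$, initially $[-1,1]$.

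Consider a stage $k\in\{1,\dots,K-1\}$ with $a_k=\alpha_ie_j$. Let the current interval for $\theta_j$ be $[c-h_{i-1},c+h_{i-1}]$. Outside the drift interval, the record follows (10), which does not involve $\theta$ there. In the drift interval, replace $a_k^\top\theta$ by
$$d_k=\alpha_ic\pm\delta_2 .$$
The two resulting values of $z$ differ by $P/2$. At least one of them has distance at least $\delta_2$ from $P\mathbb Z$. Choose that sign, so that the gate is missed.

For the sign $+$, replace the interval by $[c+2g/\alpha_i,\ c+h_{i-1}]$. For the sign $-$, take its mirror image about $c$. The new half-length is $h_i$. We have $\delta_2-2g=\bar w$ and $2\delta-\delta_2=\bar w$. By (9), every $\theta_j$ in the new interval therefore satisfies
$$|d_k-\alpha_i\theta_j|\le\bar w .$$

Stop when $s=4K$, or earlier if the run breaks off. Choose $\theta$ from the current intervals, with $\theta_p=0$. The record is a run of the $\theta$-plant with the disturbance
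$$\frac3{\Delta t}\,\beta(y-1)\,(d_k-a_k^\top\theta)$$
added to $\dot z$ in stages $1,\dots,K-1$. Within a window, $s$ advances by at most $3$, so at most one drift interval contributes. Hence $|W|\le\bar w$.

Along this record $Ye_p\equiv0$, so it is not FE. Reaching $s=4K$ takes at least $K(1-\epsilon)T_\mathrm p$. ∎

For $\bar w=0$, the lower bound is $(1-\epsilon)pT_\mathrm p$, while $\tau^\circ(\theta)\le T_\mathrm p$ on $\Theta$. The factor $p$ in Theorem 1 is thus optimal.

For $\bar w>0$, put $S=\delta/\bar w$ and take $\eta=\min\{\delta,2\bar w\}$ in (6). Since $\eta-\bar w\ge(\delta-\bar w)/S$,
$$N\le p\,\frac{m\log(2S)+\log(48S)}{\log\max\{3/2,\ S/6\}}\le23\,pm .$$
The last inequality holds because $\log(96S^2)/\log\max\{3/2,S/6\}$ is largest at $S=9$. It follows that
$$N+1\le48\big(1+(p-1)m\big).$$
The deadline of Theorem 2 is therefore optimal up to an absolute constant. The first inequality for $N$ also shows that the ratio of the two bounds tends to $1$ as $p,m,S\to\infty$ and $\epsilon\to0$.

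### B. A first-order plant below the threshold $\sqrt p$

**Theorem 5.** *Let $p\ge5$ and $S>1$, and let $q$ be the largest prime with $q^2\le p-1$. Put $\delta=\Delta t=T_\mathrm p=1$ and $\bar w=1/S$. Consider*
$$\dot x=16\,b^\top u+c\tanh x,\qquad x\in\mathbb R,\quad\theta=(b,c)\in\mathbb R^{p-1}\times\mathbb R .$$
*There are a compact convex $U$ and a compact $\Theta$ such that (3) holds with $R=34$, and $\Theta$ passes the test $(1,\sigma,1)$ for some $\sigma>0$. Yet every controller has a run with $\theta\in\Theta$ and $|W|\le\bar w$ that is not FE before time*
$$\frac1{32S}\max\Big\{q^{\,q/(32S)},\ \big\lfloor e^{(p-1)/(4096S^2)}\big\rfloor\Big\}.$$

*Proof.* Put $\mu=1/(32S)$.

5a) *Parameter and input sets.* We need a large set $\mathcal B$ of unit vectors in $\mathbb R^{p-1}$ with $|b^\top b'|\le\mu$ for distinct $b,b'\in\mathcal B$. There are two constructions.

Following [21], take the normalized indicator vectors of the graphs in $\mathbb F_q^2$ of all polynomials of degree at most $\lfloor\mu q\rfloor$. Two such graphs share at most $\mu q$ of their $q$ points. This gives at least $q^{\mu q}$ vectors.

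Alternatively, draw normalized random sign vectors. By Hoeffding's inequality, a given pair violates the requirement with probability at most $2e^{-(p-1)\mu^2/2}$. A union bound gives a set of $\lfloor e^{(p-1)\mu^2/4}\rfloor$ vectors.

Let $\mathcal B$ be the larger of the two sets, and put
$$\Theta=\mathcal B\times[-1,1],\qquad U=\Big\{u:\|u\|\le1,\ \sum_{b\in\mathcal B}\big(|b^\top u|-\mu\big)_+\le1\Big\}.$$
The set $U$ is compact and convex. It contains $\mathcal B$ and the ball of radius $\mu$. The bound (3) holds with $R=32+2$.

5b) *The test is passed.* On the first three quarters of $[0,1]$, apply $u=0$, $u=b$ and $u=0$. Divide the last quarter equally among $u=\mu e_1,\dots,\mu e_{p-1}$.

For $t_1$ in the first quarter and $t_3$ in the third, $x(t_3)-x(t_1)\ge4-1-1=2$. Hence $x\le-1$ throughout the first quarter, or $x\ge1$ throughout the third. This gives a window with $\mathcal Y=(0,\dots,0,\gamma)$ and $|\gamma|\ge\tanh(1)/4$.

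The last quarter gives the rows $(4\mu e_j^\top/(p-1),\gamma_j)$, with $|\gamma_j|\le1$. These $p$ rows form a triangular matrix whose inverse is bounded in terms of $p$ and $S$. The level is therefore at least some $\sigma(p,S)>0$.

5c) *The disturbance cancels the input.* Let $T=\mu|\mathcal B|$. Let $u$ be the response of the controller to the path $x\equiv0$ on $[0,T]$, extended by $0$ if the controller breaks off. By the definition of $U$, some $b\in\mathcal B$ satisfies
$$\int_0^T\big(|b^\top u|-\mu\big)_+\,\mathrm ds\le T/|\mathcal B|=\mu .$$
The perturbation $W(t)=-16\int_0^{\min\{t,T\}}b^\top u\,\mathrm ds$ then has size at most $16(\mu+\mu)=\bar w$. With this $b$ and this $W$, the path $x\equiv0$ is the actual run. The last column of $Y$ vanishes along it, so it is not FE. ∎

By Bertrand's postulate, $q\ge\sqrt{p-1}/2$. The lower bound is thus superpolynomial in $p$ whenever $S=o(\sqrt p)$, and exponential for fixed $S$. Together with (8), this places the threshold for arbitrary compact parameter sets at $\delta/\bar w\asymp\sqrt p$. By Theorem 2, convex parameter sets have no such threshold.

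## Appendix

We use two published facts about a real random variable $Z$ with mean zero and log-concave density $\rho$. Grünbaum's inequality [22] states that $\Pr(Z\ge0)\le1-1/e$. Fradelizi's inequality [23] states that $\sup\rho\le e\,\rho(0)$.

**Lemma 4.** *Let $\ell$ be a nonconstant affine function that vanishes at the centroid of a convex body, and let $0<\eta\le\delta$. The part of the body where $|\ell-\delta|\le\eta$ has relative volume at most $\min\{2/3,\ 3\eta/\delta\}$.*

*Proof.* Let $Z$ be the value of $\ell$ at a uniformly distributed point of the body. It has mean zero and, by the Brunn–Minkowski inequality, a log-concave density $\rho$. The part in question lies in $\{Z\ge0\}$, so its relative volume is at most $1-1/e<2/3$.

For $z>0$ and $t\in[0,1]$,
$$\rho(tz)\ge\rho(0)^{1-t}\rho(z)^t\ge e^{t-1}\rho(z).$$
Integration gives $(1-1/e)\,z\rho(z)\le\Pr(0\le Z\le z)\le1-1/e$. Hence $\rho(z)\le1/z$.

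If $\delta\ge3\eta$, the relative volume is therefore at most $2\eta/(\delta-\eta)\le3\eta/\delta$. If $\delta<3\eta$, this bound is trivial. ∎

**Lemma 5.** *Let $D\ge2$, and let $M$ be a real $N\times N$ matrix of rank at most $D$. Suppose that $M_{ii}^2\ge e^2D$ for all $i$, that $|M_{ji}|\le1$ for $j<i$, and that all entries have modulus at most $C$. Then $N\le D\log(DC^2)$.*

*Proof.* Let $d=\operatorname{rank}M$, and write $M_{ji}=a_j^\top b_i$ with $a_j,b_i\in\mathbb R^d$. Choose $d$ of the $b_i$ with maximal $|\det|$, and change coordinates so that they become the standard basis. By Cramer's rule, all coordinates of all $b_i$ then lie in $[-1,1]$. The coordinates of the $a_j$ are entries of $M$, so they have modulus at most $C$.

Put $\gamma=1-1/D$, $G_0=\mathrm I_d$ and $G_i=\gamma G_{i-1}+a_ia_i^\top$. Since $\gamma D+1=D$, induction on $j$ shows that $b_i^\top G_jb_i\le D$ for $j<i$. The Cauchy–Schwarz inequality gives
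$$a_i^\top G_{i-1}^{-1}a_i\ge M_{ii}^2/D\ge e^2 .$$
Using $\gamma^{D-1}\ge1/e$, we obtain
$$\frac{\det G_i}{\det G_{i-1}}=\gamma^d\big(1+\gamma^{-1}a_i^\top G_{i-1}^{-1}a_i\big)\ge\gamma^{D-1}e^2\ge e .$$
The same induction bounds the diagonal entries of $G_N$ by $DC^2$. Hadamard's inequality now gives $e^N\le\det G_N\le(DC^2)^D$. ∎
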